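\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Monotone risk aversion and Gaussian vector quantiles]{Smooth monotone risk aversion forces Gaussian vector quantiles in three or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A monotone increase in risk adds to a prospect a centered risk that is comonotonic with it. For multivariate prospects, this notion depends on a choice of quantiles. We consider every assignment of quantiles to the finitely supported distributions on $\R^d$ under which two quantiles never move in exactly opposite directions. No continuity, additivity or optimality is assumed. For $d\geq3$, we show that there is a decision maker who has a differentiable local utility, rejects all fair two-outcome bets at some wealth level, and is averse to monotone increases in risk, if and only if the quantiles are optimal transport maps from a Gaussian distribution. Her preferences determine its covariance matrix up to scale. For $d=2$, the same conclusion holds among optimal transport quantiles, but it fails in general.\\

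\noindent\textbf{MSC class}: 91B06, 60E15, 49Q22, 62E10
\end{abstract}

\maketitle

\section*{Introduction}

A prospect becomes riskier in the sense of Rothschild and Stiglitz \cite{RS} when noise is added to it. It becomes riskier in the monotone sense of Quiggin \cite{Quiggin} when its quantiles are spread apart, as in Bickel and Lehmann \cite{BL}, with no change in the mean. Landsberger and Meilijson \cite{LM} showed that this amounts to adding a centered comonotonic risk. On the real line the two notions fit together. Comonotonic variables are nonnegatively correlated, by Chebyshev's inequality, and so every risk averter dislikes monotone increases in risk.

With several commodities, one must first decide what comonotonicity means, and Puccetti and Scarsini \cite{PS} describe several inequivalent candidates. Ekeland, Galichon and Henry \cite{EGH} and Galichon and Henry \cite{GH} fix a reference distribution $\mu$ and take as the quantile of a prospect the optimal transport map from $\mu$ to its distribution. They characterize the associated risk measures and dual utility functionals, and Carlier, Dana and Galichon \cite{CDG} relate the construction to efficient risk sharing. Charpentier, Galichon and Henry \cite{CGH}, whose paper is our starting point, use it to define multivariate monotone increases in risk. They express aversion to such increases in terms of Machina's local utility \cite{Machina}. Two choices are left to the modeler in this theory. The first is optimal transport itself, as opposed to, say, the Knothe--Rosenblatt rearrangement; De Lara and Ganassali \cite{DG} compare the alternatives. The second is $\mu$, which is usually taken to be uniform on a cube \cite{GHguide} or spherically uniform on a ball \cite{CGHH}.

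We show that, with three or more commodities, risk attitudes settle both choices. We work with prospects that have finitely many outcomes, and we ask only one thing of a notion of quantile: between two states of the world, two comonotonic prospects never move in exactly opposite directions. Suppose that a single decision maker has a differentiable local utility, rejects all fair two-outcome bets at one wealth level, and dislikes the resulting monotone increases in risk. Then the quantiles must be optimal transport maps, and the reference distribution must be Gaussian (Theorem~\ref{thm:main}). The converse holds. The same quantiles are the only ones that satisfy Chebyshev's inequality for some scalar product. The reference vector, the convex potentials, and the additivity and continuity of quantiles are all conclusions of the theorem.

Several further results hold for every $d\geq2$. Among optimal transport quantiles, such a decision maker exists only when $\mu$ is Gaussian, so the usual references are excluded. An expected utility maximizer with continuous, non-affine utility is monotone risk averse for these quantiles only when $\mu$ is Gaussian and her utility is quadratic (Theorem~\ref{thm:pref}). No notion of quantile in our class makes all monotone increases in risk into Rothschild--Stiglitz increases (Theorem~\ref{thm:RS}). Finally, the restriction to $d\geq3$ in the main result is necessary. In the plane we construct quantiles, unrelated to optimal transport, for which every expected utility maximizer with additively separable concave utility is monotone risk averse (Theorem~\ref{thm:plane}).

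Several ingredients come from earlier work. Our condition on quantiles is the no-collision property that Nurbekyan, Iannantuono and Oberman \cite{NIO} study for a single transport map. The Gaussian covariance inequality, which is the easy direction of Theorem~\ref{thm:main}, follows from the interpolation argument of Hu \cite{Hu}; see also Harg\'e \cite{Harge}. Our passage from pairwise separating hyperplanes to a single reference vector follows an idea used by Gilboa and Schmeidler \cite{GS}. They assume a diversity condition, whereas here the corresponding nondegeneracy has to be derived from preferences, and this is the main difficulty. The last steps use the Darmois--Skitovich theorem \cite{KLR} and a simple case of the theorem of Saks and Yu \cite{SY}.

Section~\ref{sec:rules} gives the definitions and the main theorem. Section~\ref{sec:ranks} describes the structure common to all quantile rules. Section~\ref{sec:local} brings in local utility and proves the main theorem. Section~\ref{sec:pref} draws the consequences for preferences, and Section~\ref{sec:plane} treats two commodities.

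\subsection*{Notation and basic definitions}

Throughout, $d\geq2$ and $(S,\mathcal F,\PP)$ is a non-atomic probability space. A \emph{prospect} is a random vector $X:S\to\R^d$ with finitely many values, and $\|X\|_\infty$ is the essential supremum of its Euclidean norm $|X|$. We write $X=_dF$ when $X$ has distribution $F$, and $\delta_x$ for the point mass at $x$. Relations between events or random variables hold up to null sets. For statements about several states $s,t,\dots$, ``almost everywhere'' (a.e.), probabilities and expectations refer to the product measure. A \emph{preference functional} is a real function $\Phi$ on finitely supported distributions, and $\Phi(X)$ stands for its value at the distribution of $X$. A \emph{Gaussian} distribution is always understood to have a nonsingular covariance matrix. The orthogonal complement of a vector $v$ is $v^\perp$.

\section{Quantile rules and monotone risk aversion}\label{sec:rules}

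A notion of quantile realizes all distributions on a common state space, and thereby says which joint distributions are comonotonic.

\begin{definition}[Quantile rule]\label{def:rule}
A quantile rule assigns to each finitely supported distribution $F$ on $\R^d$ a prospect $Q_F=_dF$, called a quantile, so that for any two quantiles $X,Y$ and a.e.\ pair of states $(s,t)$,
\begin{equation}\label{eq:noopp}
\text{there is no $c>0$ with }\; X(s)-X(t)=-c\,\bigl(Y(s)-Y(t)\bigr)\neq0 .
\end{equation}
Two prospects are comonotonic if they have the joint distribution of two quantiles.
\end{definition}

On the real line, \eqref{eq:noopp} is the usual definition of comonotonicity. In $\R^d$ it imposes that definition only when the two changes happen to be parallel. Nothing is assumed about the dependence of $Q_F$ on $F$, not even measurability.

\begin{definition}[$\mu$-quantile rule]
A quantile rule is a $\mu$-quantile rule if there is a random vector $U$ with absolutely continuous distribution $\mu$ such that every quantile has the form $\nabla V(U)$ with $V$ convex.
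\end{definition}

These are the quantiles of \cite{EGH,GH}. By the theorem of Brenier and McCann \cite{Brenier,McCann}, each such $U$ gives exactly one prospect $\nabla V(U)$ with a given distribution. Condition \eqref{eq:noopp} holds because any nonzero change $X(s)-X(t)$ has a.e.\ a positive scalar product with $U(s)-U(t)$. The Knothe--Rosenblatt rearrangement of a uniform vector $U$ on the cube is another quantile rule. There, if $j$ is the first coordinate in which $X(s)$ and $X(t)$ differ, the difference has the sign of $U_j(s)-U_j(t)$.

\begin{definition}[Monotone risk aversion]
Given a quantile rule, $X+Z$ is a monotone mean preserving increase in risk of $X$ if $X$ and $Z$ are comonotonic and $\E Z=0$. A preference functional $\Phi$ is monotone risk averse if $\Phi(X+Z)\leq\Phi(X)$ in every such case.
\end{definition}

We use two assumptions on preferences.

\begin{assumption}[Smooth local utility]\label{ass:smooth}
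For each finitely supported $F$ there is a differentiable function $U_\Phi(\cdot\,;F)$ on $\R^d$ such that, for $X=_dF$ and prospects $Z$ with $\|Z\|_\infty\to0$,
\[
\Phi(X+Z)-\Phi(X)=\E\bigl[U_\Phi(X+Z;F)-U_\Phi(X;F)\bigr]+o(\|Z\|_\infty).
\]
\end{assumption}

\begin{assumption}[Rejection of fair bets]\label{ass:bets}
There is $w\in\R^d$ such that $\Phi(F)<\Phi(\delta_w)$ whenever $F$ has mean $w$ and exactly two outcomes.
\end{assumption}

Assumption~\ref{ass:smooth} holds for expected utility with a differentiable utility function, and for differentiable functions of the mean and the covariance matrix. It also follows from Assumption~2 of \cite{CGH}, which requires the same expansion in the $1$-Wasserstein distance. We can now state the main result.

\begin{theorem}[Characterization of Gaussian quantiles]\label{thm:main}
Let $Q$ be any quantile rule in dimension $d\geq3$, or a $\mu$-quantile rule in dimension $d=2$. The following statements are equivalent.
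\begin{itemize}
\item[(i)] Some preference functional satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:bets} is monotone risk averse.
\item[(ii)] There is a symmetric positive definite matrix $\Sigma$ such that any two quantiles $X$ and $Z$ satisfy Chebyshev's inequality $\E[X\cdot\Sigma Z]\geq\E X\cdot\Sigma\,\E Z$.
\item[(iii)] $Q$ is a $\mu$-quantile rule with $\mu$ Gaussian.
\end{itemize}
When they hold, the matrices $\Sigma$ in (ii) are the positive multiples of the covariance matrix of $\mu$.
\end{theorem}

\begin{remark}
Neither assumption can be dropped from (i). For a $\mu$-quantile rule with $U$ integrable, the dual utility functional $\Phi(F)=-\E[U\cdot Q_F]$ of \cite{GH} is monotone risk averse and rejects fair bets, whatever $\mu$ is. For the Knothe--Rosenblatt rule, the smooth functional $\Phi(X)=-\E X_1^2$ is monotone risk averse, but it is indifferent to bets on the other commodities.
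\end{remark}

\begin{remark}
Monotone increases in risk are defined in \cite{CGH} for random vectors with densities, with $\mu$ of finite variance. A functional satisfying Assumption~2 of \cite{CGH} is continuous in the $1$-Wasserstein distance. If it is averse to those increases, it is monotone risk averse in our sense, as one sees by adding $\varepsilon(U-\E U)$ to $X$ and to $Z$ and letting $\varepsilon\downarrow0$. So unless $\mu$ is Gaussian, each decision maker described by Proposition~2 of \cite{CGH} fails to reject some fair two-outcome bet at every wealth level.
\end{remark}

\section{Ranks and directions}\label{sec:ranks}

In this section $Q$ is an arbitrary quantile rule. We first show that it ranks the states in every direction.

\begin{lemma}[Ranks]\label{lem:ranks}
For each $\theta\neq0$ there is a random variable $R_\theta$, uniform on $[0,1]$, with the following properties. Write $s\succ_\theta t$ for $R_\theta(s)>R_\theta(t)$, and $H(\theta,p)=\{R_\theta>1-p\}$ for $0<p<1$.
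\begin{itemize}
\item[(a)] If $X$ is a quantile, then a.e., $X(s)-X(t)\in(0,\infty)\theta$ implies $s\succ_\theta t$.
\item[(b)] $R_{c\theta}=R_\theta$ for $c>0$, and $R_{-\theta}=1-R_\theta$.
\item[(c)] $y+\theta1_{H(\theta,p)}$ is a quantile for all $y\in\R^d$ and $0<p<1$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ranks}]
The quantile of $(1-p)\delta_0+p\delta_\theta$ is $\theta1_{H_p}$ for an event $H_p$ of probability $p$. By \eqref{eq:noopp}, these events are nested. Hence there is a uniform variable $R_\theta$ with $H_p=\{R_\theta>1-p\}$ for all rational $p$. For a.e.\ pair at which $s\succ_\theta t$ fails, there is a rational $p$ with $t\in H_p$ and $s\notin H_p$. Applying \eqref{eq:noopp} to $X$ and $\theta1_{H_p}$ gives (a).

Now apply (a) to the two-valued quantiles that define $R_{c\theta}$ and $R_{-\theta}$. Each of $s\succ_{c\theta}t$ and $t\succ_{-\theta}s$ then implies $s\succ_\theta t$. Ties are null, so these implications are equivalences. This gives (b), because $R_\theta(s)=\PP\{t:s\succ_\theta t\}$. Finally, by (a), the event on which the quantile of $(1-p)\delta_y+p\delta_{y+\theta}$ equals $y+\theta$ is an upper level set of $R_\theta$. This gives (c).
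\end{proof}

The next lemma links different directions. It uses the quantiles of all distributions with three outcomes.

\begin{lemma}[Addition of directions]\label{lem:triangle}
Let $\theta,\eta\neq0$. For a.e.\ $(s,t)$, if $s\succ_\theta t$ and $s\succ_\eta t$, then $\theta+\eta\neq0$ and $s\succ_{\theta+\eta}t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
By Lemma~\ref{lem:ranks}(b), we may assume $\theta+\eta\neq0$. Put $(\theta_1,\theta_2,\theta_3)=(\theta,\eta,-\theta-\eta)$ and $\rho_j=R_{\theta_j}$, with indices modulo $3$. It is enough to show that, for every $z$ in the support of $(\rho_1,\rho_2,\rho_3)$, the event $\{\rho_j>z_j\text{ for all }j\}$ is null. Fix such a $z$.

For $c\in[0,1]^3$, consider the disjoint events
\[
A_j(c)=\{\rho_j>c_j,\ \rho_{j-1}<c_{j-1}\},
\]
and let $m(c)$ be the vector of their probabilities. The map $m$ is continuous. Its range contains the simplex $\Delta$ of probability vectors. Indeed, choose points with $x_j-x_{j+1}=\theta_j$, and let $X$ be the quantile of $\sum_jp_j\delta_{x_j}$. By Lemma~\ref{lem:ranks}(a), there is $c_j$ such that $\rho_j>c_j$ on $\{X=x_j\}$ and $\rho_j<c_j$ on $\{X=x_{j+1}\}$. Then $\{X=x_j\}\subset A_j(c)$ for all $j$, so $m(c)=p$.

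Suppose that $m(c)=m(c')\in\Delta$. If $A_j(c)\cap A_{j+1}(c')$ is not null, then $c_j<c'_j$. If $A_{j+1}(c)\cap A_j(c')$ is not null, then $c_j>c'_j$. So at most one of these two events is not null. The difference of their probabilities is the net flow from cell $j$ to cell $j+1$. It does not depend on $j$, because the masses of the cells are unchanged. Therefore either $c$ and $c'$ define the same partition, or one of them is strictly larger than the other in all three coordinates.

Let $P_j$ be the closed set of $p\in\Delta$ such that $p=m(c)$ for some $c$ with $c_j\leq z_j$. If $m(c)=p\in\Delta$, the events $A_j(c)$ with $p_j>0$ cover $S$, so $z_j\geq c_j$ for one of these $j$. Thus every $p\in\Delta$ lies in some $P_j$ with $p_j>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, closed sets with this property have a common point. So there are $c^1,c^2,c^3$ with the same image in $\Delta$ and with $c^j_j\leq z_j$.

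Let $c$ be one of these three vectors with the least sum of coordinates. Almost every state $s$ belongs to $A_{j+1}(c)$ for some $j$. Either $c^j$ defines the same partition as $c$, or it is larger than $c$. In both cases $\rho_j(s)<c^j_j\leq z_j$, as required.
\end{proof}

\begin{lemma}[Direction between two states]\label{lem:direction}
There is a measurable unit vector $n(s,t)=-n(t,s)$, defined a.e., such that for each $\theta\neq0$ and a.e.\ $(s,t)$,
\begin{equation}\label{eq:n}
\theta\cdot n(s,t)>0\quad\Longrightarrow\quad s\succ_\theta t .
\end{equation}
Moreover, for a.e.\ $(r,s,t)$,
\begin{equation}\label{eq:cone}
n(r,s)\neq n(r,t)\quad\Longrightarrow\quad n(s,t)\in[0,\infty)\,n(s,r)+[0,\infty)\,n(r,t).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Let $K$ be the set of nonzero rational vectors $\theta$ with $s\succ_\theta t$. For a.e.\ $(s,t)$, it is closed under addition and under multiplication by positive rationals, and it contains exactly one of $\theta$ and $-\theta$ for each rational $\theta\neq0$. Its convex hull avoids $0$, since a vanishing convex combination of rational vectors can be taken with rational weights. So there is a unit vector $n$ with $\theta\cdot n\geq0$ on $K$. Every rational $\theta$ with $\theta\cdot n>0$ then belongs to $K$. Thus, for any $\theta$, we have $\theta\cdot n>0$ if and only if all rational vectors near $\theta$ are in $K$. This shows that $n$ is unique, measurable and antisymmetric.

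Fix $\theta\neq0$. If $\theta\cdot n>0$, then $\theta$ is a positive combination of a basis of vectors of $K$. There are countably many rational bases, so Lemmas~\ref{lem:ranks}(b) and~\ref{lem:triangle} give \eqref{eq:n}.

For a.e.\ $(r,s,t)$, the vectors $n(s,r)$, $n(r,t)$, $n(t,s)$ do not lie in an open half-space through the origin, since otherwise $s\succ_\theta r\succ_\theta t\succ_\theta s$ for a rational $\theta$. So a convex combination of them vanishes. If $n(r,s)\neq n(r,t)$, the weight of $n(t,s)$ is positive, and \eqref{eq:cone} follows.
\end{proof}

\begin{definition}[Regular direction]
A vector $\theta\neq0$ is regular if $\theta\cdot n(s,t)\neq0$ a.e.
\end{definition}

Lebesgue almost every $\theta$ is regular, by Fubini's theorem. For regular $\theta$, \eqref{eq:n} is an equivalence. From \eqref{eq:n} and $R_\theta(s)=\PP\{t:s\succ_\theta t\}$ we also get
\begin{equation}\label{eq:cont}
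\theta_k\to\theta\text{ with $\theta$ regular}\quad\Longrightarrow\quad R_{\theta_k}\to R_\theta\ \text{ almost surely.}
\end{equation}
Irregular directions do occur. For the Knothe--Rosenblatt rule, $n$ is always parallel to the first axis.

\section{Local utility and the reference distribution}\label{sec:local}

\subsection{Fair bets}

Fix a wealth level $w$. For $0<p<1$ and an event $A$ of probability $p$, let
\begin{equation}\label{eq:psi}
\psi_p(\theta)=\Phi(\delta_w)-\Phi\bigl(w+\theta(1_A-p)\bigr)
\end{equation}
be the loss from a fair bet with stake $\theta\in\R^d$.

\begin{lemma}[First order condition]\label{lem:foc}
If $\Phi$ satisfies Assumption~\ref{ass:smooth} and is monotone risk averse, then $\psi_p$ is differentiable and, for all $\theta,\eta\neq0$ and $0<p,q<1$,
\begin{equation}\label{eq:foc}
\bigl(\nabla\psi_p(\theta)\cdot\eta\bigr)\,\Cov\bigl(1_{H(\theta,p)},1_{H(\eta,q)}\bigr)\geq0 .
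\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
Let $X=w+\theta(1_A-p)$ have distribution $F$, and put
\[
v=\nabla U_\Phi(w-p\theta;F)-\nabla U_\Phi(w+(1-p)\theta;F).
\]
For centered $Z$, Assumption~\ref{ass:smooth} gives
\[
\Phi(X+Z)-\Phi(X)=-v\cdot\E[Z1_A]+o(\|Z\|_\infty).
\]
The choice $Z=h(1_A-p)$, with $h\to0$ in $\R^d$, shows that $\nabla\psi_p(\theta)=p(1-p)v$. Now take $A=H(\theta,p)$ and $Z=\varepsilon\eta(1_{H(\eta,q)}-q)$ with $\varepsilon>0$. Both $X$ and $Z$ are quantiles, by Lemma~\ref{lem:ranks}. Letting $\varepsilon\downarrow0$ gives \eqref{eq:foc}.
\end{proof}

Statement (i) of Theorem~\ref{thm:main} will be used only through the following consequence, which is in force in Lemmas~\ref{lem:indep} to~\ref{lem:gauss}.
\begin{itemize}
\item[(B)] There are differentiable functions $\psi_p$ on $\R^d$, for $0<p<1$, that vanish at $0$, are positive elsewhere, and satisfy \eqref{eq:foc}.
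\end{itemize}
Condition (B) passes to any linear subspace $L$ when we keep only the ranks $R_\theta$ with $\theta\in L$ and restrict $\psi_p$ to $L$. When we work in $L$, the vector $n$ and the regular directions are those that Lemma~\ref{lem:direction} provides in $L$.

Let $c_p>0$ be the minimum of $\psi_p$ on the unit sphere. For $0<|v|<1$, let $\Theta_p(v)$ be the set of minimizers of $\psi_p(\theta)-c_p\,v\cdot\theta$ over the closed unit ball. This set is nonempty, and $\Theta_p$ has a closed graph.

\begin{lemma}[Independence]\label{lem:indep}
Assume (B).
\begin{itemize}
\item[(a)] If $\nabla\psi_p(\theta)\neq0$, and $\eta$ is regular and orthogonal to $\nabla\psi_p(\theta)$, then $H(\theta,p)$ is independent of $R_\eta$.
\item[(b)] For all $\theta\neq0$ and $p$, there is $v\neq0$ such that $H(\theta,p)$ is independent of $R_\eta$ for each regular $\eta\in v^\perp$.
\item[(c)] If $\theta\in\Theta_p(v)$, then $\nabla\psi_p(\theta)=c_pv$ and $v\cdot\theta>0$.
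\item[(d)] Let $a\neq0$. The set of $v$ such that $\Theta_p(v)$ meets $a^\perp$ is Lebesgue null in every linear subspace that contains $a$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
(a) Apply \eqref{eq:foc} with $\eta\pm\varepsilon\nabla\psi_p(\theta)$ in place of $\eta$, and let $\varepsilon\downarrow0$. By \eqref{eq:cont}, the covariance at $\eta$ is zero for every $q$.

(b) Since $\psi_p(\theta)>\psi_p(0)$, there is $c>0$ with $\nabla\psi_p(c\theta)\neq0$. Use (a) and $H(c\theta,p)=H(\theta,p)$.

(c) The objective is positive on the unit sphere and zero at the origin. So $\theta$ is an interior minimizer and $\nabla\psi_p(\theta)=c_pv$. As $\nabla\psi_p(0)=0$, we have $\theta\neq0$, and then $c_p\,v\cdot\theta\geq\psi_p(\theta)>0$.

(d) Let $\theta\in\Theta_p(v)$ and $\theta'\in\Theta_p(v')$. Adding the two optimality inequalities gives $(\theta-\theta')\cdot(v-v')\ge0$. Equality would put $\theta$ in $\Theta_p(v')$, and (c) would force $v=v'$. So the set in question meets each line parallel to $a$ at most once. It is relatively closed in $\{0<|v|<1\}$, and Fubini's theorem applies.
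\end{proof}

\subsection{Continuity of ranks}

The following lemma is the central step. It shows that the decision maker's existence makes the ranks continuous in the direction, although nothing of the kind was assumed.

\begin{lemma}[Regularity]\label{lem:regular}
If $d\geq3$ and (B) holds, every direction is regular.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Suppose first that $d=3$, and let $\lambda$ be the distribution of $n$. It is a symmetric measure on the sphere. It has countably many atoms, and its non-atomic part charges countably many great circles. So the irregular vectors lie in the planes orthogonal to the atoms, or on one of countably many lines. Call $v\neq0$ \emph{ordinary} if $v/|v|$ is not an atom. When $v$ is ordinary, all but countably many lines in $v^\perp$ are regular.

Assume that some direction is irregular. We claim that there are an irregular unit vector $\eta_0$ and an ordinary $v\in\eta_0^\perp$, with $|v|<1$, such that
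\begin{equation}\label{eq:goodv}
\text{every element of $\Theta_p(v)$ is regular, for every rational $p$.}
\end{equation}
If $\lambda$ has an atom $a$, note that countably many planes cover the irregular vectors. By Lemma~\ref{lem:indep}(d), almost every $v$ in the unit ball satisfies \eqref{eq:goodv}. Choose an ordinary one, and take $\eta_0$ orthogonal to $a$ and $v$. If $\lambda$ has no atom, take any irregular unit vector $\eta_0$. Each of the countably many irregular lines lies in $a^\perp$ for some nonzero $a\in\eta_0^\perp$. By Lemma~\ref{lem:indep}(d), almost every $v$ in the unit ball of $\eta_0^\perp$ satisfies \eqref{eq:goodv}. This proves the claim.

We will construct a chain of events that separates almost all pairs of states, but almost no pair with $\eta_0\cdot n=0$.

\emph{Step 1. For each rational $p$ there is $\theta\in\Theta_p(v)$ such that}
\[
D(s,t):=1_{H(\theta,p)}(s)-1_{H(\theta,p)}(t)=0\quad\text{\emph{a.e.\ on} }\{\eta_0\cdot n=0\}.
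\]
Choose small $\varepsilon_k\downarrow0$ such that the vectors $v_k=v+\varepsilon_k|v|^2\eta_0$ are ordinary. Along a subsequence, points $\theta_k\in\Theta_p(v_k)$ converge to some $\theta\in\Theta_p(v)$. Define $D_k$ from $\theta_k$ as $D$ is defined from $\theta$. Since $\theta$ is regular, $D_k\to D$ a.e., by \eqref{eq:cont}.

Let $e$ be a unit vector orthogonal to $v$ and $\eta_0$. For $\tau\in\R$, the vector
\[
\eta_k=\eta_0+\varepsilon_k(\tau e-v)
\]
is orthogonal to $v_k$. For $\tau$ outside a countable set, all the $\eta_k$ are regular. Then $\sgn(\eta_k\cdot n)$ is the sign of $R_{\eta_k}(s)-R_{\eta_k}(t)$, which is independent of $D_k$ by Lemma~\ref{lem:indep}(a) and (c). Hence
\begin{equation}\label{eq:kendall}
\E\bigl[D_k\sgn(\eta_k\cdot n)\bigr]=0 .
\end{equation}
Because $v$ is ordinary, $e\cdot n\neq0$ a.e.\ on $\{\eta_0\cdot n=0\}$. Put $M=\{\eta_0\cdot n=0,\ e\cdot n>0\}$, and let $\xi=(v\cdot n)/(e\cdot n)$ on $M$. The integrand in \eqref{eq:kendall} is symmetric in $s$ and $t$, so in the limit
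\[
\E\bigl[D\sgn(\eta_0\cdot n)\bigr]+2\,\E\bigl[D\,1_M\sgn(\tau-\xi)\bigr]=0 .
\]
The first term does not depend on $\tau$. Subtracting two such identities, we find that $\E[D\,1_M1_{\{\tau<\xi<\tau'\}}]=0$ for $\tau<\tau'$ outside a countable set. Therefore $\E[D\,1_Mf(\xi)]=0$ for all bounded measurable $f$. On $M$, the number $\xi$ determines $n$, so we may take $f(\xi)=\sgn(\theta\cdot n)$. As $\theta$ is regular, $D\sgn(\theta\cdot n)=|D|$. Thus $D=0$ a.e.\ on $M$ and, by antisymmetry, a.e.\ on $\{\eta_0\cdot n=0\}$.

\emph{Step 2. The events of Step 1 increase with $p$.} Let $H=H(\theta,p)$ and $H'=H(\theta',p')$ be two of them, with $p<p'$. By Lemma~\ref{lem:indep}(c), $v\cdot\theta$ and $v\cdot\theta'$ are positive. Put
\[
\zeta=\frac{\theta'}{v\cdot\theta'}-\frac{\theta}{v\cdot\theta}\in v^\perp .
\]
If $\zeta=0$, then $H\subset H'$ by Lemma~\ref{lem:ranks}(b). Otherwise choose regular $\zeta_k\in v^\perp$ converging to $\zeta$. For a.e.\ $(s,t)\in(H'\setminus H)\times(H\setminus H')$ we have $\theta'\cdot n>0>\theta\cdot n$, hence $\zeta\cdot n>0$. Consequently
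\begin{equation}\label{eq:discord}
\PP\bigl(s\in H'\setminus H,\ t\in H\setminus H',\ t\succ_{\zeta_k}s\bigr)\longrightarrow0 .
\end{equation}
Each of $H$ and $H'$ is independent of $R_{\zeta_k}$. So for every Borel set $B$,
\[
\PP(H'\setminus H,\ R_{\zeta_k}\in B)-\PP(H\setminus H',\ R_{\zeta_k}\in B)=(p'-p)\,\PP(R_{\zeta_k}\in B)\geq0 .
\]
The probability in \eqref{eq:discord} is therefore at least
\[
\PP\bigl(s,t\in H\setminus H',\ t\succ_{\zeta_k}s\bigr)=\tfrac12\,\PP(H\setminus H')^2 .
\]
Hence $H\subset H'$.

An increasing family of events, with one event of each rational probability, separates almost every pair of states. By Step 1, $\{\eta_0\cdot n=0\}$ is then null. This contradicts the choice of $\eta_0$ and settles the case $d=3$.

Now let $d>3$. By the case just treated and \eqref{eq:cont}, the ranks are continuous within each three-dimensional subspace. If $\theta$ were irregular, the set $\{\theta\cdot n=0,\ e\cdot n>0\}$ would have positive measure for some vector $e$. On this set, $s\succ_{\theta+e/k}t$ and $t\succ_{\theta-e/k}s$ for all integers $k\geq1$. Letting $k\to\infty$ gives $R_\theta(s)=R_\theta(t)$ with positive probability, which is impossible.
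\end{proof}

\subsection{The reference vector}

Say that a random vector $U$ \emph{represents the ranks} if, for each $\theta\neq0$ and a.e.\ $(s,t)$,
\[
s\succ_\theta t\quad\Longleftrightarrow\quad\theta\cdot U(s)>\theta\cdot U(t).
\]
In that case $U$ charges no affine hyperplane, $n(s,t)$ is the direction of $U(s)-U(t)$, and all directions are regular. The events $H(\theta,p)$ are then the half-space events $\{\theta\cdot U>c\}$ of probability strictly between $0$ and $1$. The reference vector of a $\mu$-quantile rule represents its ranks.

\begin{lemma}[Existence of a reference vector]\label{lem:reference}
If $d\geq3$ and (B) holds, some random vector represents the ranks.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
By Lemma~\ref{lem:regular}, the distribution of $n$ charges no proper linear subspace.

\emph{Step 1. For a.e.\ $r$, the distribution of $n(r,\cdot)$ has no atom.} Fix $r$ such that antisymmetry and \eqref{eq:cone} hold for a.e.\ choice of the other states, and such that $n(r,\cdot)$ is not a.s.\ constant. The last property holds for a.e.\ $r$, because $\PP\{t:\theta\cdot n(r,t)>0\}=R_\theta(r)\in(0,1)$ for a fixed $\theta$. Suppose that $I=\{t:n(r,t)=a\}$ has positive probability, which is then less than $1$.

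For a.e.\ $s\notin I$ and $t,t'\in I$, \eqref{eq:cone} puts both $n(s,t)$ and $n(s,t')$ in the span $L_s$ of $n(s,r)$ and $a$. If these two vectors differ, \eqref{eq:cone} also puts $n(t,t')$ in $L_s$. For fixed $s$ this happens only for a null set of $(t,t')$, as $\dim L_s\leq2<d$. So for a.e.\ $s\notin I$, the vector $n(s,\cdot)$ is a.s.\ constant on $I$.

It follows that, in any given direction $\theta$, a.e.\ state outside $I$ ranks above almost all of $I$ or below almost all of $I$. That is,
\[
I=\{\alpha_\theta<R_\theta<\beta_\theta\}\quad\text{for every }\theta\neq0,
\]
with $\beta_\theta-\alpha_\theta=\PP(I)<1$. Changing the sign of $\theta$ if necessary, we can choose $\theta$ with $\beta_\theta<1$. For small $p$, the event $H(\theta,p)$ is disjoint from $I$. But by Lemma~\ref{lem:indep}(b) it is independent of some $R_\eta$, and hence of $I$. This is a contradiction.

\emph{Step 2. Construction of $U$.} Fix a state $o$ with the properties obtained for $r$ in Step 1, and put $a(s)=n(s,o)$. The distribution of $a$ has no atom, so $a(s)$ and $a(t)$ are a.e.\ linearly independent. By \eqref{eq:cone}, $n(s,t)$ is a nonnegative combination of $a(s)$ and $-a(t)$. Both coefficients are a.e.\ positive, by Step 1 applied to $s$ and to $t$. So there is a unique, measurable $\kappa(s,t)>0$ with
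\begin{equation}\label{eq:kappa}
n(s,t)\in(0,\infty)\bigl(a(s)-\kappa(s,t)\,a(t)\bigr).
\end{equation}
Antisymmetry gives $\kappa(t,s)=1/\kappa(s,t)$.

By \eqref{eq:kappa}, a subspace charged by $a$ is also charged by $n$. Hence $a$ charges no proper subspace, and $a(r),a(s),a(t)$ are a.e.\ linearly independent. On the other hand, $n(r,s),n(s,t),n(t,r)$ are linearly dependent by \eqref{eq:cone}. Expressing them through \eqref{eq:kappa} and computing the determinant, we obtain
\[
\kappa(r,s)\,\kappa(s,t)\,\kappa(t,r)=1\quad\text{a.e.}
\]
By Fubini's theorem we can fix $r$ such that $\kappa(s,t)=\kappa(r,t)/\kappa(r,s)$ for a.e.\ $(s,t)$. Put $U(s)=\kappa(r,s)a(s)$. By \eqref{eq:kappa}, $U(s)-U(t)$ is a positive multiple of $n(s,t)$. Since all directions are regular, $U$ represents the ranks.
\end{proof}

No moment of $U$ is known to be finite at this stage, and the next proof uses none.

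\begin{lemma}[Normality]\label{lem:gauss}
Let $d\geq2$. If (B) holds and $U$ represents the ranks, then $U$ is Gaussian.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
It is enough to show that each projection of $U$ on a plane is Gaussian. So we may assume $d=2$.

Given $\eta\neq0$, choose $v\in\eta^\perp$ with $0<|v|<1$, and use the coordinates $x=\eta\cdot U$ and $y=v\cdot U$. Call the graph of an affine function $\ell$ a \emph{regression line for $\eta$, of level $p\in(0,1)$}, if the event $\{y>\ell(x)\}$ has probability $p$ and is independent of $x$. Let $K$ be the closed convex hull of the support of $U$. It has nonempty interior. We use three facts.
\begin{itemize}
\item[(1)] Every line through the interior of $K$ is a regression line for some $\eta$. This is Lemma~\ref{lem:indep}(b), since a nontrivial event $\{x>c\}$ is not independent of $x$.
\item[(2)] Every $\eta$ has regression lines of all levels, by Lemma~\ref{lem:indep}(a) and (c).
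\item[(3)] Two regression lines for the same $\eta$ that cross in the interior of $K$ have the same level. Indeed, conditioning on $x$ being to either side of the crossing point gives the two opposite inequalities between the levels.
\end{itemize}

We first show that $K=\R^2$. Otherwise all but countably many boundary points of $K$ have a unique supporting line. Let $b$ be such a point. Consider a line through $b$ and the interior of $K$, and let $\eta$ be given by (1). The distribution of $x$ is the same on both sides of the line. So each value in the interior of the interval $\eta\cdot K$ is taken on $K$ on both sides of the line, and by convexity on the line itself. As $b$ is an endpoint of the intersection of the line with $K$, the value $\eta\cdot b$ is not interior to $\eta\cdot K$. Thus $\eta$ is normal to the supporting line at $b$.

Let $b'$ be a second such point. If the line $bb'$ meets the interior of $K$, the previous paragraph shows that the supporting lines at $b$ and $b'$ are parallel. If it does not, they coincide. Hence all non-supporting lines through $b$ or $b'$ are regression lines for one and the same $\eta$. A non-supporting line through $b$, other than $bb'$, crosses some line through $b'$ in the interior of $K$, and all nearby lines through $b$ cross that same line there. By (3), the level is locally constant as the line turns about $b$. But it tends to $0$ or $1$ as the line approaches the supporting line, because $U$ charges no line. This contradiction proves $K=\R^2$.

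By (3), regression lines for $\eta$ with different levels are now parallel, say with slope $\beta$. By (2), $y-\beta x$ is independent of $x$. So every nonzero linear form in $U$ is independent of another nonzero linear form. Let $\xi_1,\xi_2$ be an independent pair of such forms; they are not proportional. Then $\xi_1+\xi_2$ is independent of some nonzero form $b_1\xi_1+b_2\xi_2$. Both $b_1$ and $b_2$ are nonzero, because the conditional distribution of $\xi_1+\xi_2$ given $\xi_i$ shifts with $\xi_i$. The Darmois--Skitovich theorem \cite[Theorem~3.1.1]{KLR} states that if two linear forms in independent variables are independent, each variable that appears in both with a nonzero coefficient is normal. So $\xi_1$ and $\xi_2$ are normal, and $U$ is Gaussian.
\end{proof}

\subsection{Proof of the characterization}

It remains to go from two-valued quantiles to all quantiles. The following lemma does not use (B). It is a case of the theorem of Saks and Yu \cite{SY} on monotone maps with finitely many values.

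\begin{lemma}[From ranks to quantiles]\label{lem:gradient}
If a vector $U$ with Gaussian distribution $\mu$ represents the ranks of $Q$, then $Q$ is a $\mu$-quantile rule.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Let $X$ be a quantile. By Lemma~\ref{lem:ranks}(a), for distinct values $x,y$ of $X$ there is a number $c_{xy}=-c_{yx}$ such that $(x-y)\cdot U>c_{xy}$ on $\{X=x\}$. The open polyhedra
\[
P_x=\{z:(x-y)\cdot z>c_{xy}\text{ for all values }y\neq x\}
\]
are disjoint, and $U\in P_x$ on $\{X=x\}$. As $\mu$ has a positive density, they cover $\R^d$ up to a Lebesgue null set. So $X=f(U)$, where $f=x$ on $P_x$. Across a common facet of $P_x$ and $P_y$, the jump $x-y$ of $f$ is normal to the facet and points into $P_x$. The distributional derivative of $f$ is therefore a sum of symmetric positive semidefinite matrices multiplied by surface measures. Hence $f$ is the gradient of a convex function.
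\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) $\Rightarrow$ (iii): Lemma~\ref{lem:foc} and Assumption~\ref{ass:bets} give (B). A vector $U$ represents the ranks, by Lemma~\ref{lem:reference} if $d\geq3$ and by hypothesis if $d=2$. Lemmas~\ref{lem:gauss} and~\ref{lem:gradient} give (iii).

(iii) $\Rightarrow$ (ii): Let $G,G'$ be independent standard Gaussian vectors, and put $G_\rho=\rho G+\sqrt{1-\rho^2}\,G'$. Let $f,g$ be smooth convex functions with bounded first and second derivatives. Differentiating $\E[\nabla f(G)\cdot\nabla g(G_\rho)]$ in $\rho$ and integrating by parts gives
\[
\E[\nabla f(G)\cdot\nabla g(G)]-\E\nabla f(G)\cdot\E\nabla g(G)=\int_0^1\E\tr\bigl(\nabla^2f(G)\,\nabla^2g(G_\rho)\bigr)\,d\rho .
\]
The trace of a product of two positive semidefinite matrices is nonnegative, so the left side is nonnegative. By mollification this remains true for all Lipschitz convex $f,g$. Write $U=m+\Sigma^{1/2}G$, and let $X=\nabla V(U)$ and $Z=\nabla W(U)$. The choice $f(z)=V(m+\Sigma^{1/2}z)$, $g(z)=W(m+\Sigma^{1/2}z)$ gives (ii), with $\Sigma$ the covariance matrix of $\mu$.

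(ii) $\Rightarrow$ (i): The functional $\Phi(X)=-\E[X\cdot\Sigma X]$ has the required properties.

Finally, let $\mu$ be Gaussian with covariance matrix $\Sigma$. The covariance in \eqref{eq:foc} is strictly positive when $\theta\cdot\Sigma\eta>0$, so \eqref{eq:foc} implies
\begin{equation}\label{eq:parallel}
\nabla\psi_p(\theta)\in[0,\infty)\,\Sigma\theta .
\end{equation}
If (ii) holds with a matrix $\Sigma'$, apply this to $\Phi(X)=-\E[X\cdot\Sigma'X]$. We find that $\Sigma'\theta$ is a positive multiple of $\Sigma\theta$ for each $\theta\neq0$, so $\Sigma'$ is a positive multiple of $\Sigma$.
\end{proof}

\section{Monotone risk aversion and increasing risk}\label{sec:pref}

The covariance matrix of the reference distribution has a behavioral meaning. It describes how the decision maker trades off risks on different commodities.

\begin{theorem}[Monotone risk averse decision makers]\label{thm:pref}
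Let $Q$ be a $\mu$-quantile rule in dimension $d\geq2$.
\begin{itemize}
\item[(a)] Suppose that $\mu$ is Gaussian with covariance matrix $\Sigma$, and that $\Phi$ is monotone risk averse and satisfies Assumption~\ref{ass:smooth}. For all $w$ and $p$, the loss \eqref{eq:psi} is a nondecreasing function of $\theta\cdot\Sigma\theta$. If Assumption~\ref{ass:bets} also holds, $\Phi$ determines $\Sigma$ up to a positive factor.
\item[(b)] Let $u:\R^d\to\R$ be continuous and not affine. The functional $\E u(X)$ is monotone risk averse if and only if $\mu$ is Gaussian and
\[
u(x)=a+b\cdot x-c\,x\cdot\Sigma x
\]
for some $a\in\R$, $b\in\R^d$ and $c>0$, where $\Sigma$ is the covariance matrix of $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pref}]
(a) By \eqref{eq:parallel}, $\psi_p$ is constant on each ellipsoid $\theta\cdot\Sigma\theta=c$ and nondecreasing along rays. Under Assumption~\ref{ass:bets}, Lemma~\ref{lem:indep}(c) shows that each element of $\Theta_p(v)$ is a positive multiple of $\Sigma^{-1}v$. This determines $\Sigma$ up to scale.

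(b) Sufficiency follows from Theorem~\ref{thm:main}. For necessity, note that translates of $\mu$-quantiles are $\mu$-quantiles. So every mollification $\tilde u$ of $u$ also defines a monotone risk averse functional. Choose $\tilde u$ and $w$ with $A=-\nabla^2\tilde u(w)\neq0$. Applying \eqref{eq:foc} at $\varepsilon\theta$ and letting $\varepsilon\downarrow0$ shows that \eqref{eq:foc} holds with $A\theta$ in place of $\nabla\psi_p(\theta)$. The choice $\eta=\theta$, $q=p$ shows that $A$ is positive semidefinite.

Suppose that $A\eta=0$ with $\eta\neq0$. The proof of Lemma~\ref{lem:indep}(a) shows that $H(\theta,p)$ is independent of $R_\eta$ whenever $A\theta\neq0$. Letting $\theta\to\eta$ contradicts \eqref{eq:cont}. So $A$ is positive definite, (B) holds with $\psi_p(\theta)=\theta\cdot A\theta$, and $\mu$ is Gaussian by Lemma~\ref{lem:gauss}.

For any mollification $\tilde u$, put $g=-\Sigma^{-1}\nabla\tilde u$. By \eqref{eq:parallel}, used at all wealth levels, $g(x)-g(y)$ is a nonnegative multiple of $x-y$ for all $x,y$. The multiple is the same on the three sides of any nondegenerate triangle, so it is constant. Thus $\tilde u$ has the stated form with $c\geq0$. So does its limit $u$, and $c>0$ because $u$ is not affine.
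\end{proof}

On the real line, every concave utility is monotone risk averse. No choice of multivariate quantiles restores this property.

\begin{theorem}[Incompatibility with increasing risk]\label{thm:RS}
For every quantile rule in dimension $d\geq2$, there are a monotone mean preserving increase in risk $X+Z$ of a prospect $X$ and a strictly concave quadratic utility $u$ such that $\E u(X+Z)>\E u(X)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:RS}]
Otherwise \eqref{eq:foc} holds with $A\theta$ in place of $\nabla\psi_p(\theta)$, for every positive definite $A$. If $\theta$ and $\eta$ are not parallel, $\theta\cdot A\eta$ can be given either sign, so $R_\theta$ and $R_\eta$ are independent. Letting $\eta$ tend to a regular $\theta$ contradicts \eqref{eq:cont}.
\end{proof}

\begin{remark}
Here is an explicit case. Let $U$ be uniform on the unit square, and take
\[
X=(1,1)\,1_{\{U_1+U_2>3/2\}},\qquad Z=\varepsilon\,(2,-1)\bigl(1_{\{2U_1-U_2>3/2\}}-\tfrac1{16}\bigr).
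\]
Both are $\mu$-quantiles, and the two events are disjoint, with probabilities $1/8$ and $1/16$. Adding $Z$ changes the sum of the variances by $-\varepsilon/64+75\varepsilon^2/256$, which is negative for $0<\varepsilon<4/75$. The inequality persists for $X+\delta U$ and $X+Z+2\delta U$ with $\delta>0$ small, and these vectors have densities and strictly convex potentials. An expansion cannot lower the sum of the variances. So the second part of Proposition~3 of \cite{CGH}, which deduces strong dispersion from $\mu$-Bickel--Lehmann dispersion, does not hold as stated.
\end{remark}

\section{Two commodities}\label{sec:plane}

In the plane, Theorem~\ref{thm:main} covers only $\mu$-quantile rules. We now show that it cannot cover all rules. The construction arranges the outcomes of a prospect as rectangles that tile a square. It combines the factorization behind the entropy splitting theorem of Csisz\'ar, K\"orner, Lov\'asz, Marton and Simonyi \cite{CKLMS} with the packing of rectangles according to two orders used by Murata, Fujiyoshi, Nakatake and Kajitani \cite{MFNK}.

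\begin{theorem}[A rectangular quantile rule]\label{thm:plane}
In dimension $2$ there is a quantile rule, which is not a $\mu$-quantile rule for any $\mu$, such that $\E[u_1(X_1)+u_2(X_2)]$ is monotone risk averse for all concave functions $u_1,u_2:\R\to\R$. In particular, it satisfies (i) of Theorem~\ref{thm:main} but not (iii).
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $C_1=\{x:x_1>0,\ x_2\geq0\}$ and $C_2=\{x:x_1\geq0,\ x_2<0\}$. The four convex cones $\pm C_1,\pm C_2$ partition $\R^2\setminus\{0\}$. Write $x<_iy$ if $y-x\in C_i$. These are two strict partial orders, and any two distinct points are comparable in exactly one of them.

Let $F$ have masses $p_x>0$. Maximize $\sum_xp_x\log a_x$ over $a_x>0$, subject to $\sum_{x\in\Gamma}a_x\leq1$ for every $<_1$-chain $\Gamma$ in the support of $F$. At the maximum there are Lagrange multipliers $\lambda_\Gamma\geq0$ with
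\[
b_x:=p_x/a_x=\sum_{\Gamma\ni x}\lambda_\Gamma .
\]
Multiplying by $a_x$, summing, and using complementary slackness gives $\sum_\Gamma\lambda_\Gamma=1$. A $<_2$-chain meets each $\Gamma$ at most once, so the sum of the $b_x$ along any $<_2$-chain is at most $1$.

Let $I_x$ be the open interval of length $a_x$ whose right endpoint is the largest total $a$-weight of a $<_1$-chain ending at $x$. Then $I_x\subset[0,1]$, and $I_x$ lies to the left of $I_y$ when $x<_1y$. Define $J_x$ in the same way from $b$ and $<_2$. The rectangles $I_x\times J_x$ are disjoint and have areas $p_x$, so they tile the unit square. Fix a vector $(\alpha,\beta)$ that is uniform on the square, and put $Q_F=x$ on $\{(\alpha,\beta)\in I_x\times J_x\}$.

Off a null set of states, every $X=Q_F$ satisfies
\[
X(s)-X(t)\in C_1\Rightarrow\alpha(s)>\alpha(t),\qquad X(s)-X(t)\in C_2\Rightarrow\beta(s)>\beta(t).
\]
This gives \eqref{eq:noopp}. It also gives $R_\theta=\alpha$ for all $\theta\in C_1$, which is impossible for a $\mu$-quantile rule.

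If $\alpha(s)\geq\alpha(t)$ and $\beta(s)\geq\beta(t)$, then $X(s)-X(t)\in C_1\cup C_2\cup\{0\}$. So $X_1$ is nondecreasing in $(\alpha,\beta)$. Similarly, $X_2$ is nondecreasing in $(\alpha,-\beta)$. Nondecreasing functions of independent variables have nonnegative covariance \cite{EPW}. Hence, if $Z$ is a centered quantile and $u_i'$ is the right derivative of $u_i$,
\[
\E u_i(X_i+Z_i)-\E u_i(X_i)\leq\E[u_i'(X_i)Z_i]\leq0,\qquad i=1,2. \qedhere
\]
\end{proof}

The Gaussian characterization by Chebyshev's inequality returns in the plane if quantiles are required to be additive beyond finitely supported distributions.

\begin{proposition}[Additive rules in the plane]\label{prop:additive}
Let $d=2$ and let $Q$ satisfy (ii) of Theorem~\ref{thm:main}. Suppose that $Q$ extends to all distributions with finite variance in such a way that \eqref{eq:noopp} still holds and the sum of two quantiles is a quantile. Then $Q$, on finitely supported distributions, is a $\mu$-quantile rule with $\mu$ Gaussian.
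\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
Let $g_\theta$ be the standard normal variable that is an increasing function of $R_\theta$. The proof of Lemma~\ref{lem:ranks}(a) applies to the extended rule, and shows that $\theta g_\theta$ is a quantile. Take $\theta,\eta$ orthonormal for the scalar product defined by $\Sigma$, with $\eta$ regular. The last condition excludes only countably many $\theta$. Condition (B) holds with $\psi_p(\theta)=\theta\cdot\Sigma\theta$, so $g_\theta$ and $g_\eta$ are independent by Lemma~\ref{lem:indep}(a).

Thus $\theta g_\theta+\eta g_\eta$ is a quantile, and it is centered Gaussian with covariance matrix $\Sigma^{-1}$. That distribution has a single quantile $W$, whatever the pair $(\theta,\eta)$. Therefore $g_\theta=\theta\cdot U$, with $U=\Sigma W$, for a dense set of directions $\theta$. By \eqref{eq:n}, $n(s,t)$ is the direction of $U(s)-U(t)$, so $U$ represents the ranks. Lemma~\ref{lem:gradient} concludes.
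\end{proof}

\section*{Conclusion}

For finitely supported prospects on three or more commodities, the Gaussian optimal transport quantiles are the only quantile rules under which a decision maker with smooth local utility who rejects fair bets can be monotone risk averse. Any other rule, including optimal transport from a uniform distribution, commits the modeler to a nonsmooth local utility, as in dual theory, or to a decision maker who fails to reject some fair bets. Two questions remain open. One is to classify the planar rules that satisfy statement (i) of Theorem~\ref{thm:main}. The other is to describe the rules that arise when only some fair bets are rejected, a class that contains the Knothe--Rosenblatt rule.

\end{document}
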